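# A Computational Analysis of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian analyses explain in-context learning as follows: once a pool of $N$ tasks has been learned in pretraining, about $\log N$ tokens suffice to adapt to any of them, however the tokens depend on one another. These analyses do not say whether an efficient algorithm can find such a predictor. We determine what efficient pretraining can achieve. For softmax tasks with $p$ parameters and a corpus of $p^\alpha$ documents, where $\alpha>1$ is not an integer, polynomial-time learners need context length $\Theta(N^{1/\lfloor\alpha\rfloor})$. The upper bound comes from first-order training of a simple recurrent model on next-token loss, and it holds for arbitrary sequences. The lower bound assumes the planted constraint satisfaction conjecture. For statistical query learners with tolerance $p^{-\alpha}$, the same law holds unconditionally. As an application, mixtures of bounded transformers of fixed depth can be meta-learned in polynomial time from contexts of length $O(N^c)$, for every $c>0$.

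## 1 Introduction

In-context learning (ICL) is often modeled as Bayesian inference over a latent task (Xie et al., 2022). Jeon, Lee, Lei and Van Roy (2024) made this account quantitative without mixing assumptions. When each document is generated by one of $N$ unknown models, their posterior predictor has in-context error $\log N/T$ on a document of length $T$, plus a term that vanishes as the corpus grows. Computing this predictor means integrating over all pools of models and all assignments of documents to them. Jeon et al. close by asking for a rigorous account of how a network could implement such a mixture.

We study the algorithmic side of that question. How short can the context be when pretraining must run in polynomial time? We consider tasks that are softmax models with $p$ parameters on known features of the history. A single such task can be learned by convex optimization, so any difficulty comes from meta-learning. Our main result (Theorem 4.5) gives the context length needed to reach a fixed small error as $p\to\infty$.

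| Learner | Budget | Context length |
|---|---|---|
| Bayesian posterior | $p^\alpha$ documents | $O(\log N)$ |
| Polynomial time | $p^\alpha$ documents | $\Theta(N^{1/\lfloor\alpha\rfloor})$ |
| Statistical queries | $\mathrm{poly}(p)$ queries of tolerance $p^{-\alpha}$ | $\Theta(N^{1/\lfloor\alpha\rfloor})$ |

The implied constants depend only on $\alpha$. The lower bound in the second row is conditional on the conjecture of Feldman, Perkins and Vempala (2018), and everything else is unconditional. As the corpus grows, the required context drops from $N$ to $N^{1/2}$ to $N^{1/3}$, and so on. These drops occur long after the corpus is statistically sufficient.

The upper bound also supplies a mechanism. Our model keeps a running sum of its own prediction errors and reads that sum through a polynomial. One setting of its weights acts as a gated mixture of the $N$ tasks, and training competes with that setting without ever clustering documents or recovering a task.

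Section 3 analyzes the model on one document. Section 4 treats pretraining, proves the trade-off and applies it to transformers. The longer proofs are in the appendix.

## 2 Related Works

**In-context learning.** The statistical guarantees of Xie et al. (2022), Bai et al. (2023) and Jeon et al. (2024) concern an exact posterior or an empirical risk minimizer. Raventós et al. (2023) and Gibson et al. (2026) study transformers trained on finite pools of regression problems and Markov chains. At its lowest degree, our model performs a form of preconditioned gradient descent in context (von Oswald et al., 2023; Ahn et al., 2023). Its error-driven memory resembles the delta rule of Schlag et al. (2021).

**Efficient meta-learning.** For mixtures of linear regressions, Kong et al. (2020) used higher moments to trade the number of tasks against the number of examples per task; see also Jain et al. (2023). Diakonikolas et al. (2025) list-decode the regressors from batches of size $O(k^2N^{6/k})$ at cost $p^{O(k)}$, under certifiable moment bounds. These results recover parameters, and they require iid examples within a task.

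For adversarial data, Bousquet and Warmuth (2002) pay $\log N$ to recall a task, in time linear in the size of a finite hypothesis class. The closest work for linear predictors is Herbster et al. (2020), which also permits switches within a task. Their exponential-time algorithm pays $\log N$ per task, while their efficient one pays roughly $N$. We show that $N$ is the first step of a hierarchy and determine every step. We know of no earlier efficient algorithm with cost $N^c$, for arbitrary $c>0$, on general sequences.

**Techniques.** Our upper bound uses polynomial potentials (Cesa-Bianchi and Lugosi, 2003) and pathwise martingale inequalities (Rakhlin and Sridharan, 2017). Controlling loss through tests on residuals follows Gopalan et al. (2023). Matrix exponentiated gradient is due to Tsuda et al. (2005), and we use a second-order correction as in Steinhardt and Liang (2014). Similar savings from spectral methods appear in matrix and tensor completion (Hazan et al., 2012; Barak and Moitra, 2016).

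Daniely et al. (2013) derived trade-offs between data and time from random constraint satisfaction. Sharan et al. (2018) embedded code-based constraints in hidden Markov models; see also Han et al. (2024). Our lower bound adapts their idea, with the code chosen to match our algorithm's exponent.

## 3 Learning from a Single Document

### 3.1 Tasks

A document has $T$ tokens $X_1,\dots,X_T$ from a vocabulary of size $d$. Before predicting $X_t$, the learner sees an *input*. This consists of a base pmf $B_t$ on the vocabulary and feature vectors $\phi_t(x)\in\mathbb R^p$ with $\|\phi_t(x)\|_2\le1$. We assume $B_t(X_t)>0$. A task $\theta\in\mathbb R^p$ predicts
$$P_{\theta,t}(x)\ \propto\ B_t(x)\exp\langle\theta,\phi_t(x)\rangle .$$

Inputs may depend on the whole history. For example, $B_t$ and $\phi_t$ may come from a frozen network, with $\theta$ a task-specific output layer. Taking $\phi_t(x)$ to be the indicator vector of $(X_{t-1},x)$ gives Markov chains.

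Let $R\ge1$ and $N\ge2$. A pool $\psi=(\vartheta_1,\dots,\vartheta_N)$ is *$R$-admissible* if, for every $z$ and every input that occurs,
$$\|\vartheta_z\|_2\le R\sqrt p,\qquad \max_x|\langle\vartheta_z,\phi_t(x)\rangle|\le R .$$
The learner knows $N$ and $R$ but not $\psi$. We write $w_z=\vartheta_z/R$.

### 3.2 A Recurrent Predictor

Fix an integer $k\ge1$ and put
$$\kappa=kN^{1/k},\qquad \Lambda=4\sqrt\kappa .$$
For $\phi,h\in\mathbb R^p$, define the symmetric $p^k\times p^k$ matrix
$$F(\phi,h)=\tfrac12(\phi h^\top+h\phi^\top)\otimes(hh^\top)^{\otimes(k-1)} .$$
The model has a weight matrix $W$, which is fixed during a document, and a memory $h_t\in\mathbb R^p$. It predicts
$$Q_t(x)\ \propto\ B_t(x)e^{u_t(x)},\qquad u_t(x)=\langle W,F(\phi_t(x),h_t)\rangle .$$
Its residual is $e_t=\mathbf 1_{X_t}-Q_t$. Starting from $v_0=k$ and $h_1=0$, it computes
$$a_t=\tfrac12\|e_t\|_1,\qquad g_t=\tfrac12\sum_xe_t(x)\phi_t(x),\qquad v_t=v_{t-1}+a_t^2,\qquad h_{t+1}=\frac{g_1+\dots+g_t}{\Lambda\sqrt{v_t}} .$$
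Note that $a_t=1-Q_t(X_t)\le1$ and
$$\|g_t\|_2\le a_t,\qquad|\langle w_z,g_t\rangle|\le a_t. \tag{1}$$

With the memories held fixed, the negative gradient of the document's log-loss in $W$ is
$$G=2\sum_{t=1}^TF(g_t,h_t).$$

We compare $W$ with
$$W^\star=R\sum_{z=1}^N(w_zw_z^\top)^{\otimes k}.$$
These weights produce the logits $\sum_z\langle w_z,h_t\rangle^{2k-1}\langle\vartheta_z,\phi_t(x)\rangle$. Each task is thus gated by a power of its correlation with the past errors.

### 3.3 Achievable Error

The following deterministic inequality plays the role of a martingale moment bound. It is proved in Appendix A.

**Lemma 3.1 (pathwise moment inequality).** *Let $|\xi_t|\le a_t\le1$, $S_t=\sum_{s\le t}\xi_s$ and $v_t=k+\sum_{s\le t}a_s^2$. Then*
$$\sum_{t=1}^T\xi_t\left(\frac{S_{t-1}}{\sqrt{v_{t-1}}}\right)^{2k-1}\ \ge\ \sqrt{v_T}\left[\frac1{2k}\left(\frac{S_T}{\sqrt{v_T}}\right)^{2k}-\frac{(16k)^k}3\right].$$

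The model's loss need not be convex in $W$, because the memory depends on $W$. Nevertheless, its regret is controlled by one inner product with $G$.

**Theorem 3.2 (single-document bound).** *For every $W$, every document, every $R$-admissible pool and every $\theta\in\mathrm{conv}\{\pm\vartheta_1,\dots,\pm\vartheta_N\}$,*
$$\sum_{t=1}^T\ln\frac{P_{\theta,t}(X_t)}{Q_t(X_t)}\ \le\ 11R\sqrt{\kappa v_T}+\langle W^\star-W,G\rangle .$$

*Proof.* Log-loss is convex in the logits, with gradient $-e_t$ at $u_t$. The left side is therefore at most
$$\sum_t\sum_xe_t(x)\big(\langle\theta,\phi_t(x)\rangle-u_t(x)\big)=2\sum_t\langle\theta,g_t\rangle-\langle W,G\rangle .$$
Let $S_{z,t}=\sum_{s\le t}\langle w_z,g_s\rangle$. Then
$$\begin{aligned}
\langle W^\star,G\rangle
&=2R\Lambda^{1-2k}\sum_z\sum_t\langle w_z,g_t\rangle\left(\frac{S_{z,t-1}}{\sqrt{v_{t-1}}}\right)^{2k-1}\\
&\overset{(a)}{\ge}2R\Lambda\sqrt{v_T}\left[\sum_z\frac1{2k}\left(\frac{S_{z,T}}{\Lambda\sqrt{v_T}}\right)^{2k}-\frac13\right]\\
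&\overset{(b)}{\ge}2R\max_z|S_{z,T}|-\tfrac83R\Lambda\sqrt{v_T}\\
&\overset{(c)}{\ge}2\sum_t\langle\theta,g_t\rangle-11R\sqrt{\kappa v_T}.
\end{aligned}$$
Step $(a)$ uses Lemma 3.1, (1) and $\Lambda^{2k}=N(16k)^k$. Step $(b)$ keeps the largest summand and uses $y^{2k}/(2k)\ge|y|-1$. Step $(c)$ uses the assumption on $\theta$. Combining the two displays proves the claim. ∎

## 4 Meta-Learning from Sequential Data

### 4.1 Data Generating Process

An *environment* consists of an $R$-admissible pool, a distribution on the pool, and a possibly random rule that produces each input from the preceding part of the document. Documents $D_1,D_2,\dots$ are independent. Document $m$ draws a task $\theta_m$ from the pool and samples its tokens from $P_{\theta_m,t}$.

The *irreducible error* $\mathbb L^\star$ is the expected log-loss per token of a predictor that knows $\theta_m$. A *learner* reads $M$ documents and outputs a predictor. Its *estimation error* $\mathcal L$ is that predictor's expected log-loss per token on a new document, minus $\mathbb L^\star$.

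Without computational limits, the Bayesian argument of Jeon et al. (2024) gives
$$\mathcal L\ \le\ \frac{Np\ln(3R\sqrt pMT)+2}{MT}+\frac{\ln N}T. \tag{2}$$
To see this, cover the ball of radius $R\sqrt p$ at scale $1/(MT)$ by $(3R\sqrt pMT)^p$ points. Rounding the tasks to this net costs at most $2$ in total log-loss. Put a uniform prior on $N$-tuples of net points and on the $N^M$ assignments. The posterior predictor has total regret at most the logarithm of the number of these hypotheses. Stopping at a uniformly random document gives (2).

### 4.2 Efficiently Achievable Error

We run the model of Section 3.2 on document $m$ with weights $W_m$, record $G_m$, and update the weights between documents. Let $\Gamma=2T(\sqrt T/\Lambda)^{2k-1}$. We consider two updates.

- **Gradient descent (GD).** Set $\Omega=p^{2k}$, $\eta=RNp^k/(\Gamma\sqrt M)$ and $W_m=\eta\sum_{j<m}G_j$.
- **Exponentiated gradient (EG).** Set $\Omega=p^k\ln(ep^k)$, assume $M\ge4\Omega$, and let $\eta=\Gamma^{-1}\sqrt{\Omega/M}$ and
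$$W_m=RN\exp\Big(\sum_{j<m}(\eta G_j-\eta^2G_j^2)\Big).$$

Both take $\mathrm{poly}(M,T,d,p^k)$ arithmetic operations. We treat arithmetic and exponentials as exact. The analysis refers only to the residuals actually produced, so rounding errors would add rather than compound.

In both cases define
$$\Delta=R\sqrt{\frac\kappa T}\cdot\sqrt{\frac{T^{2k}\,\Omega}M}.$$

**Lemma 4.1 (pretraining regret).** *For either update and every corpus, $\sum_{m=1}^M\langle W^\star-W_m,G_m\rangle\le MT\Delta$.*

The proof is in Appendix B. It is the EG update that gives the optimal exponent of $p$.

**Theorem 4.2 (efficient error bound).** *Take any corpus, any pool that is $R$-admissible for it, and any $\theta_1,\dots,\theta_M\in\mathrm{conv}\{\pm\vartheta_z\}$. Let $\hat{\mathbb L}$ be the model's average log-loss per token, and let $\mathbb L$ be the average loss obtained by using $\theta_m$ on document $m$. Then*
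$$\hat{\mathbb L}\ \le\ \mathbb L+\underbrace{2\Delta}_{\text{pretraining error}}+\underbrace{\frac{200R^2\kappa}T+11R\sqrt{\frac{\kappa\min\{1,\mathbb L\}}T}}_{\text{in-context error}} .$$
*In an environment, the learner that outputs $W_m$ for a uniformly random $m$ has estimation error at most the sum of the two braced terms, with $\mathbb L^\star$ in place of $\mathbb L$.*

*Proof.* Since $a_t^2\le\min\{1,-\ln Q_t(X_t)\}$, the average of $v_T$ over documents is at most $k+T\min\{1,\hat{\mathbb L}\}$. Put $b=11R\sqrt{\kappa/T}$ and $c=11R\kappa/T+\Delta$. Then
$$\hat{\mathbb L}-\mathbb L\ \overset{(a)}{\le}\ \frac{11R}T\sqrt{\kappa\big(k+T\min\{1,\hat{\mathbb L}\}\big)}+\Delta\ \overset{(b)}{\le}\ b\sqrt{\min\{1,\hat{\mathbb L}\}}+c .$$
Step $(a)$ combines Theorem 3.2, Lemma 4.1 and Jensen's inequality, and $(b)$ uses $k\le\kappa$.

If $\mathbb L\ge1$, this proves the bound. Otherwise, solving the quadratic inequality gives $\sqrt{\hat{\mathbb L}}\le b+\sqrt{\mathbb L}+\sqrt c$. Substituting back,
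$$\hat{\mathbb L}-\mathbb L\le b\sqrt{\mathbb L}+\tfrac32(b^2+c),$$
which is at most the stated quantity because $R\ge1$.

In an environment, $W_m$ is independent of $D_m$. Its expected loss on $D_m$ therefore equals its expected loss on a new document. Take expectations and apply Jensen's inequality once more. ∎

The first assertion assumes nothing about how the data arise. In particular, it applies when long documents are cut into windows of length $T$, so every token of the corpus helps reduce $\Delta$.

Choosing $k=\lceil\ln N\rceil$ gives $\kappa=O(\log N)$. For fixed $R$ and fixed error, the Bayesian context length is then reached with $(pT)^{O(\log N)}$ documents.

### 4.3 Limits of Efficient Pretraining

Let $\mu$ be a pmf on $\{\pm1\}^\ell$, and let $s\in\{\pm1\}^\nu$ be a uniformly random secret. A *planted clause* consists of uniformly random distinct indices $i_1,\dots,i_\ell\in[\nu]$ and labels $(s_{i_t}\zeta_t)_{t\le\ell}$, where $\zeta\sim\mu$. A *null clause* has uniformly random labels instead.

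**Conjecture 4.3 (planted CSP; Feldman et al., 2018).** *Fix $\delta>0$ and a pmf $\mu$ of full support whose marginals on fewer than $j$ coordinates are uniform. No polynomial-time algorithm distinguishes $\nu^{j/2-\delta}$ planted clauses from as many null clauses with success probability $2/3$ for all large $\nu$.*

This hardness assumption also underlies the prediction lower bound of Sharan et al. (2018). Kothari et al. (2017) prove the corresponding sum-of-squares lower bounds for refutation.

A *statistical query (SQ) learner* does not see documents. It adaptively submits functions from documents to $[-1,1]$ and receives their expectations up to an adversarial error $\gamma$, called the tolerance. This models training with approximate population gradients, for any architecture. Tolerance $\gamma$ is the accuracy of an average over about $\gamma^{-2}$ documents.

**Theorem 4.4 (computational lower bound).** *Let $k,T\ge1$ and $N\ge2$, and set*
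$$\epsilon_k=\frac1{16}\min\left\{1,\frac{N^{1/k}}T\right\}.$$
*Consider environments with $R=1$ and $d=2$.*

1. *Assume Conjecture 4.3, and fix $k,T,N$ and $\delta>0$. No learner that uses at most $p^{k+1-\delta}$ documents, and trains and predicts in time $\mathrm{poly}(p)$, has $\mathcal L\le\epsilon_k$ in every environment for all large $p$.*
2. *Let $q\ge4$ be an integer and suppose $2(2qT/p)^{k+1}\le\gamma\le1/100$. Every SQ learner making fewer than $2^{q-4}$ queries of tolerance $\gamma$ has $\mathcal L>\epsilon_k$ for some environment and some valid oracle.*

The proof is in Appendix C. The hard tasks share one secret table of labels, and each task masks the table with a different codeword. About $T^k$ codewords suffice to make every $2k+1$ tokens of a document uninformative.

### 4.4 The Context Length Needed for In-Context Learning

For a class of learners, let $T^\star$ be the least $T$ with the following property: some learner in the class has $\mathcal L\le1/16$ in every environment with $N$ tasks and $R=1$, for all large $p$. Running time may be polynomial in $p$ and $d$.

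**Theorem 4.5 (Main Result).** *Let $\alpha>1$ be a non-integer and let $k=\lfloor\alpha\rfloor$. For unrestricted learners with $p^\alpha$ documents, $T^\star\le\lceil17\ln N\rceil$. In contrast,*
$$N^{1/k}\ <\ T^\star\ \le\ \big\lceil10^5\,k\,N^{1/k}\big\rceil$$
*for each of the following classes:*

1. *polynomial-time learners with $p^\alpha$ documents, where the lower bound assumes Conjecture 4.3;*
2. *SQ learners with $\mathrm{poly}(p)$ queries of tolerance $p^{-\alpha}$.*

*Proof.* The unrestricted bound follows from (2).

If $T\ge10^5\kappa$, the in-context error in Theorem 4.2 is below $0.04$. For class 1, EG has $\Delta\to0$ because $\alpha>k$. For class 2, Appendix B.2 implements GD by statistical queries with pretraining error $O(p^{k-\alpha})\to0$.

If $T\le N^{1/k}$, then $\epsilon_k=1/16$. Apply Theorem 4.4 with $\delta=k+1-\alpha$ for class 1, and with $q=\lceil\ln^2p\rceil$ for class 2. ∎

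For classification we can determine the whole learning curve. Suppose that tokens are labels in $\{\pm1\}$, and that the pool is $1$-admissible with predictions $\langle\vartheta_z,\phi_t(1)\rangle\in\{\pm1\}$. Documents are drawn iid from an arbitrary distribution. The *excess mistake rate* is the learner's expected fraction of mistakes on a new document, minus that of the best task for that document.

**Theorem 4.6 (classification learning curve).** *Fix $N$, $T$ and a non-integer $\alpha>1$, and let $k=\lfloor\alpha\rfloor$. With $p^\alpha$ documents, a polynomial-time learner has excess mistake rate at most*
$$22\min\Big\{1,\sqrt{kN^{1/k}/T}\Big\}+o(1)\qquad(p\to\infty).$$
*Under Conjecture 4.3, no such learner guarantees $\frac1{60}\min\{1,\sqrt{N^{1/k}/T}\}$ for all large $p$.*

The proof is in Appendix D.

### 4.5 Mixture of Transformers

We now let every layer depend on the task, using the architecture of Jeon et al. (2024). The columns of $U_0$ are known embeddings of the last $K$ or fewer tokens. They lie in the unit ball of $\mathbb R^r$, with $r\ge2$. For $i=1,\dots,L$,
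$$U_i=\mathrm{Clip}\Big(V_iU_{i-1}\,\sigma\big(U_{i-1}^\top A_iU_{i-1}/\sqrt r\big)\Big),$$
where $\sigma$ is the columnwise softmax and Clip projects each column onto the unit ball.

The first token has law $B_1$. Each later token has probability proportional to $B_t(x)\exp(R\langle o_x,U_L[-1]\rangle)$. Here $U_L[-1]$ is the last column, and the known output vectors satisfy $\|o_x\|_2\le1$. We call the transformer *bounded* if every $V_i$ and $A_i/\sqrt r$ has operator norm at most $3$.

**Corollary 4.7 (mixture of transformers).** *For all $L$, $R\ge1$ and $\epsilon\in(0,1)$ there is a constant $c$ such that the following holds for every $k$. Suppose documents come from any mixture of $N$ unknown bounded transformers of depth $L$, and*
$$T\ge\frac{2500R^2kN^{1/k}}{\epsilon^2},\qquad M\ge(r^cT^2)^k .$$
*Then a learner running in time $\mathrm{poly}(M,K,d)$ has estimation error at most $\epsilon$.*

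Appendix E proves this and extends it to Gaussian weights. It also shows that the hard tasks of Theorem 4.4 are one-layer transformers of this form.

### 4.6 Discussion of Results

The Bayesian bound (2) stops improving once the corpus is somewhat larger than $Np$. Efficient learners keep improving each time the corpus passes another power of $p$, and no fixed power gives them context length $N^{o(1)}$. Abrupt gains in ICL with scale can therefore have a purely computational cause.

The structure of the sequence matters here. For iid linear regression with fixed $N$, nearly linearly many tasks in $p$ suffice even with short contexts (Kong et al., 2020). Our hard documents are nonstationary, with different features at each position. Such structure costs the Bayesian learner nothing, but it can make pretraining expensive.

The results have three main limitations.

- The exact exponent is established for fixed $N$ and $T$ as $p\to\infty$, although Theorem 4.2 and the SQ lower bound are non-asymptotic.
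- For log-loss with fixed $R$ and $k$, Theorems 4.2 and 4.4 match at order $N^{1/k}/T$ when $\mathbb L^\star=O(\kappa/T)$, as in the hard environments. For constant $\mathbb L^\star$ and $T\gg\kappa$, we do not know whether the square-root term is necessary.
- The constant $c$ in Corollary 4.7 grows quickly with depth and with $1/\epsilon$.

## 5 Conclusion

We have determined how the context length needed for ICL depends on the pretraining budget of an efficient learner. First-order training of a recurrent model attains the optimal exponent without any assumption on dependence within documents. It remains open whether standard softmax transformers trained by backpropagation attain the same trade-off, and whether the $1/T$ rate for noisy log-loss can be reached efficiently.

## Appendix A. Learning from a Single Document

*Proof of Lemma 3.1.* Let $\Psi(S,v)=S^{2k}v^{1/2-k}/(2k)$. Consider one step from $(S,v)$ to $(S',v')=(S+\xi,v+a^2)$, and put $y=|S'|/\sqrt v$.

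Every point between $S$ and $S'$ has absolute value at most $|S'|+1$, and $v\ge k$. Taylor's theorem gives
$$\Psi(S',v)-\Psi(S,v)\le\xi\left(\frac S{\sqrt v}\right)^{2k-1}+\frac{2k-1}2\cdot\frac{a^2}{\sqrt v}\,\big(y+k^{-1/2}\big)^{2k-2}.$$
Since $(v'/v)^{k+1/2}\le(1+1/k)^{k+1/2}\le3$, the mean value theorem gives
$$\Psi(S',v')-\Psi(S',v)\le-\frac{2k-1}2\cdot\frac{a^2}{\sqrt v}\cdot\frac{y^{2k}}{6k}.$$

We claim that
$$\big(y+k^{-1/2}\big)^{2k-2}-\frac{y^{2k}}{6k}\le\sqrt e\,(16k)^{k-1}.$$
If $y\ge4\sqrt k$, the first term is at most $(1+\frac1{4k})^{2k}y^{2k-2}\le\sqrt e\,y^{2k-2}$. The second is at least $\frac83y^{2k-2}$, so the difference is negative. If $y<4\sqrt k$, the first term is at most its value at $4\sqrt k$, which proves the claim.

Adding the two increments, we obtain
$$\Psi(S',v')-\Psi(S,v)\le\xi\left(\frac S{\sqrt v}\right)^{2k-1}+\frac{\sqrt e}{16}(16k)^k\frac{a^2}{\sqrt v}.$$
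Because $v'\le2v$, we have $a^2/\sqrt v\le3(\sqrt{v'}-\sqrt v)$. Sum over the steps, and use $\Psi(0,k)=0$ and $3\sqrt e/16<1/3$. ∎

## Appendix B. Pretraining

### B.1 Proof of Lemma 4.1

By (1) and the Cauchy–Schwarz inequality, both $\|h_t\|_2$ and $|\langle w_z,h_t\rangle|$ are at most
$$\frac{\sum_{s<t}a_s}{\Lambda\sqrt{v_{t-1}}}\le\frac{\sqrt T}\Lambda .$$
Let $\omega_z=w_z^{\otimes k}$, so that $\|\omega_z\|_2^2\le p^k$ and $W^\star=R\sum_z\omega_z\omega_z^\top$. We have
$$F(g,h)\,\omega_z=\tfrac12\big(\langle h,w_z\rangle g+\langle g,w_z\rangle h\big)\otimes\big(\langle h,w_z\rangle h\big)^{\otimes(k-1)} .$$
Summing over $t$ gives
$$\|G_m\|_F\le\Gamma,\qquad\|G_m\omega_z\|_2\le\Gamma. \tag{3}$$
The second bound contains no factor of $\|\omega_z\|_2$. This is why EG needs about $p^k$ documents where GD needs $p^{2k}$.

We also record that
$$RN\Gamma=\frac{8R\sqrt\kappa\,T^{k+1/2}}{(16k)^k}\le\tfrac12R\sqrt\kappa\,T^{k+1/2}.$$
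It therefore suffices to bound the regret by $2RN\Gamma\sqrt{M\Omega}$.

**GD.** Expanding $\|W_{m+1}-W^\star\|_F^2$ and telescoping gives
$$\sum_m\langle W^\star-W_m,G_m\rangle\le\frac{\|W^\star\|_F^2}{2\eta}+\frac{\eta M\Gamma^2}2\le RN\Gamma p^k\sqrt M,$$
since $\|W^\star\|_F\le RNp^k$.

**EG.** Let $Y_m=\sum_{j<m}(\eta G_j-\eta^2G_j^2)$ and $Y=Y_{M+1}$. We have $\|\eta G_m\|_{\rm op}\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ then gives
$$\operatorname{tr}e^{Y_{m+1}}\le\operatorname{tr}e^{Y_m}+\eta\langle e^{Y_m},G_m\rangle .$$
Fix $z$, and let $\lambda$ be the largest eigenvalue of $Y$. Then
$$\begin{aligned}
\eta\sum_m\langle e^{Y_m},G_m\rangle
&\ge e^\lambda-p^k\\
&\overset{(a)}{\ge}\lambda\|\omega_z\|_2^2-\Omega\\
&\ge\omega_z^\top Y\omega_z-\Omega\\
&\overset{(b)}{\ge}\eta\sum_m\langle\omega_z\omega_z^\top,G_m\rangle-\eta^2M\Gamma^2-\Omega .
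\end{aligned}$$
Step $(a)$ uses $e^\lambda\ge c\lambda-c\ln c$ with $c=\|\omega_z\|_2^2\le p^k$, and $(b)$ uses (3). Multiplying by $R/\eta$ and summing over $z$ bounds the regret by
$$RN\big(\eta M\Gamma^2+\Omega/\eta\big)=2RN\Gamma\sqrt{M\Omega}.\qquad∎$$

### B.2 Implementation by Statistical Queries

Feldman et al. (2017) show that the mean of a random vector in the unit ball of $\mathbb R^D$ can be estimated within $C\gamma$ in Euclidean norm from $O(D)$ queries of tolerance $\gamma$. Here $C$ is an absolute constant. Assume $C\gamma\le1$.

At step $m$, use this result to estimate $\bar G_m$, the expectation of $G$ under weights $W_m$, within $C\gamma\Gamma$ in Frobenius norm. Run $M=\lceil\gamma^{-2}\rceil$ steps of gradient descent on these estimates, projecting onto the symmetric matrices of Frobenius norm at most $RNp^k$.

Projection preserves the telescoping argument above (Zinkevich, 2003), and the estimates have norm at most $2\Gamma$. Replacing an estimate by $\bar G_m$ changes its inner product with $W^\star-W_m$ by at most $2RNp^kC\gamma\Gamma$. Hence
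$$\frac1M\sum_m\langle W^\star-W_m,\bar G_m\rangle=O(RN\Gamma p^k\gamma).$$
Take expectations in Theorem 3.2 for each $W_m$, and continue as in Theorem 4.2. A random checkpoint satisfies the same bound with $\Delta=O\big(R\sqrt{\kappa/T}\,(pT)^k\gamma\big)$. The number of queries is $O(p^{2k}\gamma^{-2})$.

## Appendix C. Limits of Efficient Pretraining

### C.1 The Hard Environments

We use the classical dual BCH construction (Alon et al., 1986).

**Lemma C.1 (masks).** *There are an integer $T_0$ with $\frac14\min\{T,N^{1/k}\}\le T_0\le\min\{T,N^{1/k}\}$ and a random $c\in\{\pm1\}^{T_0}$, taking at most $N$ values, such that $\mathbb E\prod_{t\in I}c_t=0$ whenever $1\le|I|\le2k+1$.*

*Proof.* Let $b=\lfloor k^{-1}\log_2(N/2)\rfloor$ and $T_0=\min\{T,2^b\}$. The bounds on $T_0$ follow. If $b=0$, take one uniform sign.

Otherwise, choose distinct $x_1,\dots,x_{T_0}\in\mathbb F_{2^b}$. Draw $y_0\in\mathbb F_2$ and $y_1,\dots,y_k\in\mathbb F_{2^b}$ uniformly, and set
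$$c_t=(-1)^{\,y_0+\mathrm{Tr}\left(\sum_{j=1}^ky_jx_t^{2j-1}\right)} .$$
There are at most $2^{bk+1}\le N$ outcomes.

The expectation for $I$ vanishes unless $|I|$ is even and $\sum_{t\in I}x_t^{2j-1}=0$ for every $j\le k$. In that case, repeated squaring gives $\sum_{t\in I}x_t^i=0$ for all $0\le i\le2k$. If $1\le|I|\le2k+1$, this contradicts the invertibility of a Vandermonde matrix. ∎

Let $n=\lfloor p/T_0\rfloor$ and $s\in\{\pm1\}^{T_0\times n}$. The task with mask $c$ is $\vartheta_c(t,i)=c_ts_{t,i}$, padded with zeros to dimension $p$.

For $t\le T_0$, draw $i_t$ uniformly from $[n]$, let $B_t$ be uniform on $\{\pm1\}$, and set $\phi_t(x)=x\,\mathbf 1_{(t,i_t)}$. For $t>T_0$, let $B_t$ be a point mass and let the features vanish. The pool is $1$-admissible.

Given $c$ and the indices, the first $T_0$ labels are independent with means $\beta c_ts_{t,i_t}$, where $\beta=\tanh1$. Each has entropy less than $\ln2-0.32$.

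Write $\mathbb E_s$ for expectation in this environment. Write $\mathbb E_0$ for the null distribution, which has the same inputs but makes the first $T_0$ labels independent and uniform.

**Lemma C.2 (prediction gives a test).** *For a predictor $Q$, let $Z=\prod_{t\le T_0}2Q_t(X_t)$ and $f_Q=T_0^{-1}\ln\frac{1+Z}2$. Then $|f_Q|\le1$ and $\mathbb E_0f_Q\le0$. If $\mathcal L_s(Q)$ is the estimation error of $Q$ in environment $s$, then*
$$\mathbb E_sf_Q\ \ge\ \frac12\left(0.32-\frac T{T_0}\mathcal L_s(Q)\right).$$

*Proof.* The range follows from $0\le Z\le2^{T_0}$. Since $\mathbb E_0Z=1$, Jensen's inequality gives $\mathbb E_0f_Q\le0$. Finally, $(1+Z)/2\ge\sqrt Z$ and $\mathbb E_s\ln Z\ge0.32\,T_0-T\mathcal L_s(Q)$. ∎

Note that $\epsilon_k\le T_0/(4T)$.

### C.2 Proof of Theorem 4.4, Part 1

We may assume $\delta<1$. Let
$$\mu(\zeta)=\mathbb E_c\prod_{t\le T_0}\frac{1+\beta c_t\zeta_t}2 .$$
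This pmf has full support. By Lemma C.1, it satisfies the hypothesis of Conjecture 4.3 with $j=2k+2$.

Given clauses on $\nu$ variables, arrange $p=T_0\lfloor\nu/T_0\rfloor$ of the variables in $T_0$ equal rows. Keep a clause if, for every $t$, its $t$-th index lies in row $t$. Each clause is kept with probability at least $(2T_0)^{-T_0}$, a constant. Kept planted clauses are independent documents from the environment above, and kept null clauses are null documents.

Suppose a learner as in the statement exists. Run it on kept clauses, and evaluate $f_Q$ on one further kept clause. Use uniform predictions if it exceeds its time bound or gives an invalid output.

By Lemma C.2, the result has mean at most $0$ in the null case. In the planted case its mean is at least $0.035$, for every $s$. Averaging a constant number of independent repetitions distinguishes the two cases with probability $0.9$. With probability $1-o(1)$, a supply of $\nu^{k+1-\delta/2}$ clauses is enough for all repetitions. This contradicts the conjecture. ∎

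### C.3 Proof of Theorem 4.4, Part 2

The hypotheses imply $n\ge p/(2T)\ge q$ and $\gamma\ge2(q/n)^{k+1}$. For $I\subseteq[T_0]$ and $\iota\in[n]^I$, let
$$\chi_{I,\iota}=n^{|I|/2}\prod_{t\in I}\mathbf 1\{i_t=\iota_t\}X_t .$$
These functions are orthonormal under $\mathbb E_0$.

The density of environment $s$ relative to the null is $\mathbb E_c\prod_t(1+\beta c_ts_{t,i_t}X_t)$. For any query $f$, expanding this product and applying Lemma C.1 gives
$$\mathbb E_sf-\mathbb E_0f=\sum_{|I|\ge2k+2}\ \sum_{\iota\in[n]^I}\Big(\frac\beta{\sqrt n}\Big)^{|I|}\,\mathbb E\Big[\prod_{t\in I}c_t\Big]\,\mathbb E_0[f\chi_{I,\iota}]\prod_{t\in I}s_{t,\iota_t}.$$
Distinct pairs $(I,\iota)$ give distinct monomials in $s$.

For uniform $s$, the hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that $\|\sum_Ab_A\prod_{i\in A}s_i\|_q^2\le\sum_A(q-1)^{|A|}b_A^2$. Together with Bessel's inequality, it yields
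$$\|\mathbb E_sf-\mathbb E_0f\|_q\le(q/n)^{k+1}.$$
By Markov's inequality, $|\mathbb E_sf-\mathbb E_0f|>\gamma$ for at most a $2^{-q}$ fraction of secrets.

Let the oracle answer $\mathbb E_0f$ whenever that answer is valid. Fix the learner's randomness, and consider the run in which every answer is $\mathbb E_0f$. Its queries and its output $Q$ do not depend on $s$.

Take a union bound over these queries and $f_Q$. For at least $15/16$ of the secrets, this is the actual run and $\mathbb E_sf_Q\le\gamma$. Lemma C.2 then gives $\mathcal L_s(Q)\ge0.3\,T_0/T$. Estimation error is always nonnegative, so its average over $s$ and the learner's randomness exceeds $T_0/(4T)\ge\epsilon_k$. ∎

## Appendix D. Classification

*Proof of Theorem 4.6.* **Upper bound.** Predict $+1$ with probability $(1+\bar u_t)/2$, where $\bar u_t$ is $u_t(1)$ clipped to $[-1,1]$. The mistake probability is at most the convex loss $\frac12(1-X_tu_t(1))_+$. For each task in the pool, this loss equals its mistake indicator.

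Let $e_t$ be a negative subgradient of this loss at $u_t$, and leave the other definitions of Section 3.2 unchanged. The proofs of Theorem 3.2 and Lemma 4.1 use only convexity of the loss and $a_t=\frac12\|e_t\|_1\le1$. A random EG checkpoint therefore has excess mistake rate at most
$$\frac{11\sqrt{\kappa(k+T)}}T+\Delta .$$
If $\kappa\le T$, this is at most $22\sqrt{\kappa/T}+o(1)$. Otherwise the trivial bound $1$ applies.

**Lower bound.** Start from the first $T_0$ steps of a document from Appendix C.1. Split $T$ steps into $T_0$ blocks of size at most $J=\lceil T/T_0\rceil$, and let $\rho=1/(4\sqrt J)$. In block $t$, repeat input $t$ and draw independent labels of mean $\rho X_t$.

In the planted case, the generating task has mistake rate $\frac12-\frac12\beta\rho\le\frac12-0.38\rho$.

In the null case, the $X_t$ are independent uniform signs. The laws of a block under $X_t=1$ and $X_t=-1$ have total variation distance at most $\sqrt{(1+\rho^2)^J-1}<0.3$. Every predictor therefore has mistake rate at least $\frac12-0.15\rho$.

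A learner with excess mistake rate at most $\rho/5$ would separate the two cases by the constant $0.03\rho$. As in Appendix C.2, this contradicts Conjecture 4.3. Finally, $J\le8\max\{1,T/N^{1/k}\}$, so $\rho/5\ge\frac1{60}\min\{1,\sqrt{N^{1/k}/T}\}$. ∎

## Appendix E. Mixture of Transformers

**Lemma E.1 (linearizing a transformer).** *Fix $L$ and $\delta\in(0,1)$. There are features $\phi_t(x)$ of norm at most $1$ and dimension $p=r^{O(1)}$, each computable from the context in time $\mathrm{poly}(K,p)$, with the following property. Every bounded transformer has a vector $\vartheta$, satisfying the $R$-admissibility conditions, such that*
$$|\langle\vartheta,\phi_t(x)\rangle-R\langle o_x,U_L[-1]\rangle|\le R\delta$$
*for all contexts and all $x$. The exponent depends only on $L$ and $\delta$.*

*Proof.* Let $\|U\|$ denote the largest column norm. If $\|U\|\le1$, the scores $s_{lj}=u_l^\top Au_j/\sqrt r$ lie in $[-3,3]$. Column $j$ of a layer's output is $y\,\chi(\|y\|_2^2)$, where
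$$y=V\,\frac{\operatorname{avg}_le^{s_{lj}}u_l}{\operatorname{avg}_le^{s_{lj}}},\qquad\chi(a)=\min\{1,a^{-1/2}\}.$$
This formula shows that the layer is $C$-Lipschitz on $\{\|U\|\le1\}$ for an absolute constant $C$.

By the Weierstrass theorem, replace $\exp$ on $[-3,3]$, the reciprocal on $[e^{-4},e^4]$ and $\chi$ on $[0,16]$ by polynomials with uniform error $\eta$. For small $\eta$, and after enlarging $C$, the resulting layer is within $C\eta$ of the true one. Divide it by $1+C\eta$, so that it preserves $\{\|U\|\le1\}$ and has error at most $2C\eta$. After $L$ layers the error is at most $2LC^L\eta$. Choose $\eta$ to make this at most $\delta$.

For a fixed context, the inner product of $o_x$ with the approximate output is a polynomial in the entries of the $V_i$ and $A_i/\sqrt r$. On bounded transformers its value lies in $[-1,1]$.

The $\ell_1$ norm of a polynomial's coefficients is submultiplicative. It does not grow under averaging, and it grows by a factor of at most $r$ under a sum over coordinates. The number of nested operations depends only on $L$ and $\delta$. So for some $D=D(L,\delta)$, the polynomial has degree at most $D$ and coefficient norm at most $r^D$. It can be expanded in time $\mathrm{poly}(K,r^D)$.

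Let $\phi_t(x)$ be its coefficient vector divided by $r^D$. Let $\vartheta$ be $Rr^D$ times the vector of all monomials of degree at most $D$ in the weights. There are $r^{O(1)}$ monomials, each of size at most $3^D$. Padding both vectors with zeros to a suitable dimension $p=r^{O(1)}$ gives $\|\vartheta\|_2\le R\sqrt p$. ∎

*Proof of Corollary 4.7.* Apply Lemma E.1 with $\delta=\epsilon/(4R)$, using zero features for the first token. Replacing each transformer by its vector $\vartheta$ changes the log-loss of any token by at most $2R\delta=\epsilon/2$.

Choose $c$ so that $p^2\le r^c$, and run GD. The assumption on $M$ gives $\Delta\le R\sqrt{\kappa/T}$, and the assumption on $T$ gives $R\sqrt{\kappa/T}\le\epsilon/50$. The two braced terms in Theorem 4.2 then sum to at most $0.34\epsilon$. Taking expectations at a random checkpoint gives estimation error at most $0.84\epsilon$. ∎

**Gaussian weights.** Suppose that $A_i$ has iid $\mathcal N(0,1)$ entries and $V_i$ has iid $\mathcal N(0,1/r)$ entries, as in Jeon et al. (2024) with $r=d$. Each matrix violates its norm bound with probability at most $e^{-r/2}$. Using the comparator $\vartheta=0$ for such a task costs at most $2R$ per token. The corollary therefore holds under this prior with an additional error of $4RLe^{-r/2}$.

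**The hard tasks as transformers.** Write each index $(t,i)$ of Appendix C.1 as a token with embedding $\mathbf 1_{(t,i)}$ and output vector $0$. Follow it by a label token $(t,i,\pm)$ with output vector $\pm\mathbf 1_{(t,i)}$, and let the base pmf be uniform on the legal next tokens. Task $c$ is then the bounded transformer with $L=K=1$, $A_1=0$ and $V_1=\operatorname{diag}(\vartheta_c)$. This encoding doubles the document length and halves the lower bound per token.
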